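\documentclass[12pt]{amsart}
\usepackage[a4paper,hmargin=2cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem,times}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\xs}{\bm{x}^{\star}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bM}{\bm{M}}
\newcommand{\nn}[1]{\|#1\|_{N}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\heading}[1]{\medskip\paragraph{\textbf{#1}}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
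\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title[A short proof of inhomogeneous state evolution]{A Short Proof of State
Evolution for the Inhomogeneous Spiked Wigner Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pak, Ko and Krzakala showed that approximate message passing (AMP) for a spiked
Wigner matrix with block-constant noise obeys a state evolution. We give a short,
self-contained proof of their theorem. It yields almost sure convergence for
pseudo-Lipschitz test functions and a prior with two moments, with no
non-degeneracy condition. The proof rests on one device: before a vector is
multiplied by a row of the noise matrix, it is averaged over that row. The product
is then exactly conditionally Gaussian, and its derivatives along the row are
explicit. The first fact gives the limit law and the second gives the Onsager term.
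\end{abstract}

\maketitle

\section{Introduction}

Approximate message passing (AMP) is a standard way to estimate a low-rank signal
from a noisy matrix. Its main attraction is state evolution: in high dimension each
iterate looks like a multiple of the signal plus Gaussian noise, with parameters
given by a simple recursion. The known proofs of this fact are much more involved
than the recursion itself.

We consider the inhomogeneous spiked Wigner model in the form studied by Pak, Ko
and Krzakala \cite{PKK}. The set $[N]$ is split into groups $C_1^N,\dots,C_q^N$,
and $g(i)$ is the group of $i$. A fixed symmetric $q\times q$ matrix
$\tilde{\bm\Delta}$ with positive entries gives the noise profile
$\Delta_{ij}=\tilde\Delta_{g(i)g(j)}$. The signal $\xs\in\R^N$ consists of the
first $N$ terms of an i.i.d.\ sequence with law $\P_0$, and the data are
\begin{equation}\label{eq:model}
\bm Y=\frac1{\sqrt N}\,\xs(\xs)^{T}+\bm A\odot\sqrt{\bm\Delta}.
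\end{equation}
The symmetric matrix $\bm A$ has independent centered Gaussian entries, of variance
$1$ above the diagonal and $2$ on it. The product $\odot$, square roots and
reciprocals are taken entrywise. The main theorem of \cite{PKK}, Theorem~2.2 there,
is the state evolution of an AMP algorithm for \eqref{eq:model}.
{\bf Our contribution is a direct proof of it, in three steps}:
\begin{itemize}[wide=1pt,topsep=2pt,itemsep=2pt]
\item We replace the product $\bW\bu$ of the normalized noise matrix with a vector
by $(\G\bu)_i=\sum_jW_{ij}\E_iu_j$, where $\E_i$ integrates out row $i$. Each
coordinate of $\G\bu$ is conditionally Gaussian.
\item We show that if $\bv$ is a coordinatewise function of $\G\bu$, then
$\bW\bv-\G\bv$ is the Onsager term, up to a mean square error $O(1/N)$. This is
Lemma~\ref{lem:onsager}, the core of the paper. It concerns a single step, and only
first derivatives have to be estimated.
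\item It follows that iterating $\G$, with no Onsager term, nearly solves the AMP
recursion. One Lipschitz estimate then transfers the limit to AMP and makes it
almost sure.
\end{itemize}
The argument never uses the law of the matrix given past iterates, or the
covariance between different times. So there is no Gram matrix to invert and no
degenerate case to treat. The variance profile requires no reduction to the
homogeneous model. Beyond elementary probability, we quote only the Gaussian
Poincar\'e and concentration inequalities.

\heading{Related work}
The proof in \cite{PKK} embeds the iteration in the matrix-valued AMP of Javanmard
and Montanari \cite{JM}, applies their state evolution theorem, and handles the
spike by a comparison argument from \cite{DAM}. Most of the difficulty lies in
\cite{JM}, which uses the conditioning technique of Bolthausen \cite{Bolt} and
Bayati and Montanari \cite{BM}; see also \cite{BMN,FVRS}. The simplest earlier
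approach that we know is the Gaussian coupling of Reeves \cite{Reeves}. It
orthogonalizes the whole history of a GOE iteration, and its error bounds assume
that the covariance across times is positive definite. To reach
Theorem~\ref{thm:main} from there, one must still deal with the blocks, singular
covariances, and the empirical coefficients of the spike and Onsager terms. On the
other hand, \cite{BMN,Reeves} cover non-separable denoisers, which we do not.
Variance profiles can also be treated by the method of moments \cite{BLM,Hachem}.

The closest works to ours use the cavity method. The plan of comparing AMP with an
iteration that is conditionally Gaussian by construction is that of Chen and Tang
\cite{CT}. They work with homogeneous noise and bounded smooth denoisers, delete
one more row at each step, and make the comparison by Taylor expansions along
self-avoiding paths. Bao, Han and Xu \cite{BHX} delete a single row and allow
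general variance profiles. They obtain entrywise results by estimating traces of
recursively defined matrix products. See also \cite{DGPZ} for a rigorous dynamical
cavity method.

The reading of the Onsager term as a Gaussian divergence appears in the work of
Gufler, Schertzer and Schmidt \cite{GSS} on the TAP iteration, where it is combined
with Stein's method and bounds on derivatives of all orders. The formula for the
variance of a divergence goes back to Stein \cite{Stein} and was used for spin
glasses by Chatterjee \cite{Chat}. Bellec and Zhang \cite{BZ} use it to approximate
a divergence by a linear form, as in Lemma~\ref{lem:stein}.
Lemmas~\ref{lem:stab} and~\ref{lem:conc} are routine, and the first is in the
spirit of \cite{DAM}. What we believe to be new is the iteration of $\G$, which
reduces the computation of the divergence to the exact identity \eqref{eq:deriv}.

\section{Main results}

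For $\bu\in\R^N$ and $a\in[q]$ we write
\[
\nn{\bu}^2=\frac1N\sum_{i=1}^Nu_i^2,\qquad
\av{\bu}_a=\frac1{|C_a^N|}\sum_{i\in C_a^N}u_i .
\]
We set $\bS=\frac1{N\bm\Delta}$ and $\kappa=\max_{a,b}1/\tilde\Delta_{ab}$, so that
$0<S_{ij}\le\kappa/N$.

\heading{Message passing algorithm}
Denoisers $f_t^a:\R\to\R$, for $t\ge0$ and $a\in[q]$, act on vectors by
$f_t(\bx)=(f_t^{g(i)}(x_i))_{i\le N}$, and likewise for their derivatives. Starting
from $\bx^0$, with $f_{-1}=0$, the algorithm of \cite{PKK} is
\begin{equation}\label{eq:amp}
\bx^{t+1}=\Big(\frac1{\sqrt N\bm\Delta}\odot\bm Y\Big)f_t(\bx^t)
-\big(\bS f_t'(\bx^t)\big)\odot f_{t-1}(\bx^{t-1}).
\end{equation}
The last term is the Onsager term, normalized as in \cite[(3.6)]{PKK}.

\heading{State evolution}
We work under the following hypotheses.

\begin{assumption}\label{ass}
For every $a\in[q]$:
\begin{enumerate}
\item $|C_a^N|/N\to c_a>0$.
\item For each $t$, both $f_t^a$ and $(f_t^a)'$ are Lipschitz.
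\item The signal and the initial vectors are jointly independent of the noise
matrices, and there are constants $m_a^0,\rho_a^0$ such that, almost surely,
\[
\av{\xs\odot f_0(\bx^0)}_a\to m_a^0,\qquad
\av{f_0(\bx^0)\odot f_0(\bx^0)}_a\to\rho_a^0 .
\]
\end{enumerate}
\end{assumption}

Let $X\sim\P_0$ and $Z\sim\mathcal N(0,1)$ be independent. The state evolution
parameters are defined by
\begin{align}
\mu_b^{t+1}&=\sum_{a\in[q]}\frac{c_a}{\tilde\Delta_{ab}}\,m_a^t,&
(\sigma_b^{t+1})^2&=\sum_{a\in[q]}\frac{c_a}{\tilde\Delta_{ab}}\,\rho_a^t
&&(t\ge0),\label{eq:se1}\\
m_a^t&=\E\big[Xf_t^a(\mu_a^tX+\sigma_a^tZ)\big],&
\rho_a^t&=\E\big[f_t^a(\mu_a^tX+\sigma_a^tZ)^2\big]&&(t\ge1),\label{eq:se2}
\end{align}
with $\sigma_b^{t+1}\ge0$. A function $\phi:\R^2\to\R$ is pseudo-Lipschitz if, for
some $L$ and all $p,p'\in\R^2$,
\[
|\phi(p)-\phi(p')|\le L(1+\|p\|_2+\|p'\|_2)\|p-p'\|_2 .
\]
Two examples are
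\begin{equation}\label{eq:tests}
(x,x^\star)\mapsto x^\star f_t^a(x)\qquad\text{and}\qquad
(x,x^\star)\mapsto f_t^a(x)^2 .
\end{equation}

\begin{theorem}[State evolution, {\cite[Theorem~2.2]{PKK}}]\label{thm:main}
Let Assumption~\ref{ass} hold and let $\E X^2<\infty$. For every $t\ge1$, every
$a\in[q]$ and every pseudo-Lipschitz $\phi:\R^2\to\R$, almost surely
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\frac1{|C_a^N|}\sum_{i\in C_a^N}\phi(x_i^t,x_i^\star)
=\E\,\phi(\mu_a^tX+\sigma_a^tZ,X).
\end{equation}
If the limits in Assumption~\ref{ass}(3) hold only in probability, then
\eqref{eq:main} holds in probability.
\end{theorem}

\begin{remark}[Initialization]
In \cite{PKK} the recursion starts from $\mu_a^0=\sigma_a^0=0$, and the proof
starts from $\bx^0=0$. In that case \eqref{eq:main} at $t=0$ is the law of large
numbers \eqref{eq:lln} below. Whenever \eqref{eq:main} holds at $t=0$, for these or
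any other $\mu_a^0,\sigma_a^0$, the test functions \eqref{eq:tests} give the limits
in Assumption~\ref{ass}(3), with $m_a^0,\rho_a^0$ as in \eqref{eq:se2}. So
Theorem~\ref{thm:main} contains the theorem of \cite{PKK}. The assumption displayed
there lists only the second limit, in probability. For a general $\bx^0$, the first
limit is needed to define $\mu_b^1$, and the mode of convergence at time $0$ is
inherited by the conclusion.
\end{remark}

\section{The inhomogeneous AMP algorithm and the cavity product}

Put $\bH=\sqrt{\bS}\odot\bm A$. Inserting \eqref{eq:model} into \eqref{eq:amp}
gives
\begin{equation}\label{eq:amp2}
\begin{gathered}
\bx^{t+1}=\bH f_t(\bx^t)+R_t(\bx^t,\bx^{t-1}),\\
R_t(\bx,\bx')=\xs\odot\bS\big(\xs\odot f_t(\bx)\big)
-\big(\bS f_t'(\bx)\big)\odot f_{t-1}(\bx').
\end{gathered}
\end{equation}
Let $\bW$ be $\bH$ with its diagonal divided by $\sqrt2$. The variables
$W_{ij}=W_{ji}$, $i\le j$, are then independent with laws $\mathcal N(0,S_{ij})$.
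We first study multiplication by $\bW$, and then return to \eqref{eq:amp2}. The
pieces are put together in Appendix~\ref{app}.

\heading{Gaussian inequalities}
Call a function on a Euclidean space \emph{regular} if it is $C^1$ and it and its
first derivatives grow at most polynomially. Let $w\in\R^n$ have independent
coordinates $w_j\sim\mathcal N(0,s_j)$. The Poincar\'e inequality
\cite[Theorem~3.20]{BLMbook} states that a regular vector-valued $h=h(w)$ satisfies
\begin{equation}\label{eq:poincare}
\E\|h-\E h\|_2^2\le\sum_ks_k\E\|\partial_kh\|_2^2 .
\end{equation}
The concentration inequality \cite[Theorem~5.6]{BLMbook} states that an
$\ell$-Lipschitz real function $F$ of a standard Gaussian vector satisfies
\begin{equation}\label{eq:gconc}
\P(|F-\E F|>\varepsilon)\le2e^{-\varepsilon^2/(2\ell^2)}.
\end{equation}
We also need the following known bound (see \cite{Stein,BZ}), whose proof we
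include.

\begin{lemma}\label{lem:stein}
If $h:\R^n\to\R^n$ is regular, then
\[
\E\Big(\sum_jw_j(h_j-\E h_j)-\sum_js_j\partial_jh_j\Big)^2
\le2\big(\max_js_j\big)\sum_ks_k\E\|\partial_kh\|_2^2 .
\]
\end{lemma}

\begin{proof}
By mollification and dominated convergence we may assume that $h$ is smooth, with
all derivatives of polynomial growth. We may also assume $\E h=0$. Let
$\delta(h)=\sum_j(w_jh_j-s_j\partial_jh_j)$. Gaussian integration by parts reads
$\E[F\delta(h)]=\sum_js_j\E[h_j\partial_jF]$. Since
$\partial_j\delta(h)=h_j+\delta(\partial_jh)$, using it twice gives
\[
\E\,\delta(h)^2=\sum_js_j\E h_j^2
+\sum_{j,k}s_js_k\E[\partial_kh_j\,\partial_jh_k].
\]
Each sum is at most $(\max_js_j)\sum_ks_k\E\|\partial_kh\|_2^2$, the first by
\eqref{eq:poincare} and the second by Cauchy--Schwarz.
\end{proof}

\heading{The cavity product}
Let $\partial_{ij}=\partial_{ji}$ be the derivative in the variable
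$W_{ij}=W_{ji}$. Let $\E_i$ be the expectation over row $i$, that is, over
$W_{i1},\dots,W_{iN}$, with the other variables fixed.

\begin{definition}
For a regular $\bu=\bu(\bW)\in\R^N$, the cavity product $\G\bu$ and the energy
$\En(\bu)$ are
\[
(\G\bu)_i=\sum_{j=1}^NW_{ij}\,\E_iu_j,\qquad
\En(\bu)=\E\nn{\bu}^2+\sum_{i,j=1}^NS_{ij}\,\E\nn{\partial_{ij}\bu}^2 .
\]
\end{definition}

Differentiation under the integral shows that $\G\bu$ is again regular. A vector of
bounded energy depends little on a typical row: applying \eqref{eq:poincare} to
each row and summing, we get
\begin{equation}\label{eq:rows}
\sum_{i=1}^N\E\nn{\bu-\E_i\bu}^2\le\En(\bu).
\end{equation}
Since $\E_j\bu$ does not depend on row $j$, we have the exact identities
\begin{equation}\label{eq:deriv}
\partial_{ij}(\G\bu)_j=\E_ju_i,\qquad
\partial_{ij}(\G\bu)_k=(\G\,\partial_{ij}\bu)_k\quad\text{for }k\notin\{i,j\}.
\end{equation}
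The Onsager term comes from the first of these.

\begin{lemma}[The Onsager term]\label{lem:onsager}
Let $\bu$ be regular and $\bm\theta\in\R^N$ deterministic. Let $f$ act
coordinatewise, by $C^1$ functions whose derivatives are bounded by $L$. Put
$\by=\bm\theta+\G\bu$ and $\bv=f(\by)$. Then $\bv$ is regular, and
\begin{gather}
\En(\bv)\le2\nn{f(\bm\theta)}^2+6\kappa L^2\En(\bu),\label{eq:energy}\\
\E\big\|\bW\bv-\G\bv-\big(\bS f'(\by)\big)\odot\bu\big\|_N^2
\le\frac{4\kappa\,\En(\bv)+2\kappa^2L^2\En(\bu)}N.\label{eq:onsager}
\end{gather}
\end{lemma}

\begin{proof}
Fix $k$. Integrating first over row $k$ and then using Jensen's inequality,
\[
\E(\G\bu)_k^2=\sum_jS_{kj}\E(\E_ku_j)^2\le\kappa\,\E\nn{\bu}^2 .
\]
The same bound holds with $\partial_{ij}\bu$ in place of $\bu$. Separating the
pairs $(i,j)$ that contain $k$ from the others, \eqref{eq:deriv} therefore gives
\[
\sum_{i,j}S_{ij}\E\big(\partial_{ij}(\G\bu)_k\big)^2
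\le2\kappa\,\E\nn{\bu}^2+\kappa\sum_{i,j}S_{ij}\E\nn{\partial_{ij}\bu}^2 .
\]
Averaging both displays over $k$ yields $\En(\G\bu)\le3\kappa\En(\bu)$. By the
chain rule, $\bv$ is regular and
$\nn{\partial_{ij}\bv}\le L\nn{\partial_{ij}\G\bu}$. Also
$\nn{\bv}\le\nn{f(\bm\theta)}+L\nn{\G\bu}$. This proves \eqref{eq:energy}.

For \eqref{eq:onsager}, let $D_i$ be the divergence of $\bv$ along row $i$. By
\eqref{eq:deriv},
\[
D_i:=\sum_jS_{ij}\,\partial_{ij}v_j=\sum_jS_{ij}\,f'(\by)_j\,\E_ju_i .
\]
Lemma~\ref{lem:stein}, applied to $\bv$ as a function of row $i$, gives
\[
\E\big((\bW\bv)_i-(\G\bv)_i-D_i\big)^2
\le2\kappa\sum_kS_{ik}\E\nn{\partial_{ik}\bv}^2 .
\]
The average of the right side over $i$ is at most $2\kappa\En(\bv)/N$. Next, by
Cauchy--Schwarz,
\[
\E\big(D_i-(\bS f'(\by))_i\,u_i\big)^2
=\E\Big(\sum_jS_{ij}f'(\by)_j(\E_ju_i-u_i)\Big)^2
\le\frac{\kappa^2L^2}N\sum_j\E(u_i-\E_ju_i)^2 .
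\]
By \eqref{eq:rows}, the average of the right side over $i$ is at most
$\kappa^2L^2\En(\bu)/N$. The two bounds together give \eqref{eq:onsager}.
\end{proof}

\begin{lemma}[Gaussian coordinates]\label{lem:gauss}
For every regular $\bu$ there is a random vector $\bm Z$ with standard Gaussian
coordinates, not necessarily independent, such that
\[
\Big(\E\big\|\G\bu-\sqrt{\bS(\bu\odot\bu)}\odot\bm Z\big\|_N\Big)^2
\le\kappa\sqrt{3/N}\;\En(\bu).
\]
\end{lemma}

\begin{proof}
Given the variables outside row $i$, $(\G\bu)_i$ is a centered Gaussian of variance
$\tau_i^2=\sum_jS_{ij}(\E_iu_j)^2$. Thus $(\G\bu)_i=\tau_iZ_i$ with $Z_i$ standard
Gaussian, where on the event $\tau_i=0$ we take $Z_i=W_{ii}/\sqrt{S_{ii}}$. By the
triangle inequality, $\tau_i$ differs from $(\sum_jS_{ij}u_j^2)^{1/2}$ by at most
$\sqrt\kappa\,\nn{\bu-\E_i\bu}$. Hence
\[
\big\|\G\bu-\sqrt{\bS(\bu\odot\bu)}\odot\bm Z\big\|_N
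\le\Big(\frac\kappa N\max_iZ_i^2\Big)^{1/2}
\Big(\sum_i\nn{\bu-\E_i\bu}^2\Big)^{1/2}.
\]
Now use Cauchy--Schwarz, \eqref{eq:rows}, and
$\E\max_iZ_i^2\le(\sum_i\E Z_i^4)^{1/2}=\sqrt{3N}$.
\end{proof}

\heading{Stability of the spiked recursion}
In the rest of this section $\xs$ and $\bx^0$ are deterministic, and
$K\ge8\sqrt\kappa$ is a constant with $\nn{\xs},\nn{f_0(\bx^0)}\le K$ for all $N$.
We take $N$ large enough that no group is empty. Constants $C$ may depend on $t$,
$K$, the model, the denoisers and the test function, but not on $N$. For a matrix
$\bM$, let $\bx^t(\bM)$ be the iterates \eqref{eq:amp2} with $\bM$ in place of
$\bH$.

\begin{lemma}[Stability]\label{lem:stab}
Let $\op{\bM}\le K$ and $t\ge0$. Then $\nn{f_t(\bx^t(\bM))}$ and
$\nn{\bx^{t+1}(\bM)}$ are at most $C$. Moreover, if $\by^0=\bx^0$ and
$\by^{s+1}=\bM f_s(\by^s)+R_s(\by^s,\by^{s-1})+\bm e^s$ for $0\le s\le t$, then
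\[
\nn{\bx^{t+1}(\bM)-\by^{t+1}}\le C\sum_{s\le t}\nn{\bm e^s}.
\]
\end{lemma}

\begin{proof}
Write $\bx^s=\bx^s(\bM)$ and $d_s=\nn{\bx^s-\by^s}$, with $d_{-1}=d_0=0$. Let $L$
be a Lipschitz constant for all $f_s^a$ and $(f_s^a)'$ with $s\le t$. By
Cauchy--Schwarz, $\|\bS(\bu\odot\bv)\|_\infty\le\kappa\nn{\bu}\nn{\bv}$ and
$\|\bS\bu\|_\infty\le\kappa\nn{\bu}$. Therefore, for $s\le t$,
\begin{align*}
\nn{\bx^{s+1}}&\le(K+\kappa K^2)\nn{f_s(\bx^s)}+\kappa L\nn{f_{s-1}(\bx^{s-1})},\\
d_{s+1}&\le\big(K+\kappa K^2+\kappa\nn{f_{s-1}(\bx^{s-1})}\big)L\,d_s
+\kappa L^2d_{s-1}+\nn{\bm e^s}.
\end{align*}
Both claims follow by induction on $s$.
\end{proof}

Given $a\in[q]$ and a pseudo-Lipschitz $\phi$, put
$\Phi(\bx)=|C_a^N|^{-1}\sum_{i\in C_a^N}\phi(x_i,x_i^\star)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:Phi}
|\Phi(\bx)-\Phi(\by)|\le C(1+\nn{\bx}+\nn{\by})\nn{\bx-\by},\qquad
|\Phi(\bx)|\le C(1+\nn{\bx}^2).
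\end{equation}

\begin{lemma}[Concentration]\label{lem:conc}
Almost surely, $\op{\bH}\le K$ for all large $N$. For each $t\ge1$ there are
deterministic numbers $\alpha_N$ such that $\Phi(\bx^t)-\alpha_N\to0$ almost
surely.
\end{lemma}

\begin{proof}
Take a $\frac14$-net of the Euclidean unit sphere with at most $9^N$ points $w$.
Then $\op{\bH}\le2\max_w|w^T\bH w|$, and each $w^T\bH w$ is a centered Gaussian of
variance at most $2\kappa/N$. So $\P(\op{\bH}>K)\le2\cdot9^Ne^{-4N}$, and the
Borel--Cantelli lemma gives the first claim.

Let $\op{\bM},\op{\bM'}\le K$. Apply Lemma~\ref{lem:stab} to $\by^s=\bx^s(\bM')$,
for which $\bm e^s=(\bM'-\bM)f_s(\by^s)$. With \eqref{eq:Phi}, this gives
\[
|\Phi(\bx^t(\bM))-\Phi(\bx^t(\bM'))|\le C\op{\bM-\bM'}.
\]
The matrix $\bH$ is a linear function of a standard Gaussian vector $\gamma$,
formed by its normalized entries, and $\op{\bH}\le\sqrt{2\kappa/N}\,\|\gamma\|_2$.
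So on the set $\{\op{\bH}\le K\}$, $\Phi(\bx^t)$ is a $C/\sqrt N$-Lipschitz
function of $\gamma$. Extend it to a function $F$ on the whole space with the same
Lipschitz constant, and put $\alpha_N=\E F$. By \eqref{eq:gconc} and
Borel--Cantelli, $F-\alpha_N\to0$ almost surely. By the first claim,
$F=\Phi(\bx^t)$ for all large $N$.
\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app}

\paragraph{\textbf{Fixing the signal}}
If $\E|\psi(X)|<\infty$, then
\begin{equation}\label{eq:lln}
\av{\psi(\xs)}_a\to\E\psi(X)\quad\text{almost surely.}
\end{equation}
This holds even if the groups are not nested in $N$. For the bounded part
$\psi\bm1_{|\psi|\le B}$ it follows from Hoeffding's inequality and
Borel--Cantelli. By the strong law applied to all $N$ coordinates, the remainder
contributes at most $c_a^{-1}\E[|\psi(X)|\bm1_{|\psi(X)|>B}]$ in the limit, and
this vanishes as $B\to\infty$.

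We use only countably many test functions: the one in the theorem and those in
\eqref{eq:tests}. For each of them, and all $t\ge1$ and $a$, apply \eqref{eq:lln}
to $\psi(x)=\E\phi(\mu_a^tx+\sigma_a^tZ,x)$, which grows at most quadratically.
Condition on a realization of the signal and the initial vectors for which these
limits and those of Assumption~\ref{ass}(3) hold, and $\nn{\xs}$ is bounded. Almost
every realization qualifies. By independence the law of the noise is unchanged, so
it suffices to prove \eqref{eq:main} for this realization. From now on only the
noise is random, and Lemmas~\ref{lem:stab} and~\ref{lem:conc} apply for some $K$.

\heading{The cavity iteration}
Write $\bm\mu^t=(\mu^t_{g(i)})_{i\le N}$ and
$\bm\sigma^t=(\sigma^t_{g(i)})_{i\le N}$. Define
\[
\by^0=\bx^0,\qquad\bu^t=f_t(\by^t),\qquad
\by^{t+1}=\bm\mu^{t+1}\odot\xs+\G\bu^t,
\]
and, with $\bu^{-1}=0$, let
\[
\bm r^t=\bW\bu^t-\G\bu^t-\big(\bS f_t'(\by^t)\big)\odot\bu^{t-1}.
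\]
The vector $\bu^0$ is deterministic, so $\En(\bu^0)\le K^2$ and $\bm r^0=0$. For
$t\ge1$, the norm $\nn{f_t(\bm\mu^t\odot\xs)}$ is bounded in $N$. Repeated use of
Lemma~\ref{lem:onsager} thus shows that every $\bu^t$ is regular, with
\begin{equation}\label{eq:bounds}
\En(\bu^t)\le C,\qquad\E\nn{\bm r^t}^2\le C/N .
\end{equation}

\heading{The induction}
Consider the statement that, for all $a\in[q]$,
\begin{equation}\label{eq:ind}
\av{\xs\odot\bu^s}_a\to m_a^s\quad\text{and}\quad
\av{\bu^s\odot\bu^s}_a\to\rho_a^s\quad\text{in probability.}
\end{equation}
For $s=0$ this is Assumption~\ref{ass}(3). We assume it for $s\le t$, and prove
both \eqref{eq:main} and \eqref{eq:ind} at time $t+1$. Limits of random quantities
are in probability unless stated otherwise. Since
$(\bS\bv)_i=\sum_a\frac{|C_a^N|}{N\tilde\Delta_{ag(i)}}\av{\bv}_a$, the hypothesis
and \eqref{eq:se1} give, for $s\le t$,
\begin{equation}\label{eq:coef}
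\big\|\bS(\xs\odot\bu^s)-\bm\mu^{s+1}\big\|_\infty\to0,\qquad
\big\|\sqrt{\bS(\bu^s\odot\bu^s)}-\bm\sigma^{s+1}\big\|_\infty\to0 .
\end{equation}

First we compare $\by^{t+1}$ with $\bx^{t+1}$. By the definition of $\bm r^s$, we
have $\by^{s+1}=\bH f_s(\by^s)+R_s(\by^s,\by^{s-1})+\bm e^s$ with
\[
\bm e^s=\xs\odot\big(\bm\mu^{s+1}-\bS(\xs\odot\bu^s)\big)+(\bW-\bH)\bu^s-\bm r^s .
\]
The matrix $\bW-\bH$ is diagonal, and
$\E\op{\bW-\bH}^4\le\sum_i\E H_{ii}^4\le12\kappa^2/N$. Together with
\eqref{eq:bounds} and \eqref{eq:coef}, this shows $\nn{\bm e^s}\to0$ for $s\le t$.
Since $\P(\op{\bH}\le K)\to1$, Lemma~\ref{lem:stab} gives
\begin{equation}\label{eq:xy}
\nn{\bx^{t+1}-\by^{t+1}}\to0 .
\end{equation}

Next let $\bm Z$ be the vector that Lemma~\ref{lem:gauss} provides for $\bu^t$, and
put $\bz=\bm\mu^{t+1}\odot\xs+\bm\sigma^{t+1}\odot\bm Z$. By Jensen's inequality
$\E\nn{\bm Z}^4\le3$, so $\E\nn{\bz}^4\le C$. Lemma~\ref{lem:gauss},
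\eqref{eq:bounds} and \eqref{eq:coef} give
\begin{equation}\label{eq:yz}
\nn{\by^{t+1}-\bz}\to0 .
\end{equation}

Now fix a group $a$ and one of our test functions $\phi$. By
Lemma~\ref{lem:conc}, there are deterministic $\alpha_N$ with
$\Phi(\bx^{t+1})-\alpha_N\to0$ almost surely. By \eqref{eq:Phi}, \eqref{eq:xy} and
\eqref{eq:yz},
\[
\Phi(\by^{t+1})-\alpha_N\to0\quad\text{and}\quad\Phi(\bz)-\alpha_N\to0
\quad\text{in probability.}
\]
By \eqref{eq:Phi}, $\Phi(\bz)$ is bounded in $L^2$. So $\alpha_N$ is bounded, and
uniform integrability gives $\E\Phi(\bz)-\alpha_N\to0$. This expectation involves
only the law of each single $Z_i$. Hence, by our choice of realization,
\[
\E\Phi(\bz)=\frac1{|C_a^N|}\sum_{i\in C_a^N}
\E\,\phi(\mu_a^{t+1}x_i^\star+\sigma_a^{t+1}Z,x_i^\star)
\longrightarrow\E\,\phi(\mu_a^{t+1}X+\sigma_a^{t+1}Z,X).
\]
Thus $\alpha_N$ has this limit. So does $\Phi(\bx^{t+1})$, almost surely, which is
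\eqref{eq:main} at time $t+1$. So does $\Phi(\by^{t+1})$, in probability, and for
the test functions \eqref{eq:tests} this is \eqref{eq:ind} at time $t+1$. The
induction is complete.

Finally, suppose that the limits in Assumption~\ref{ass}(3) hold only in
probability. Every subsequence of dimensions has a further subsequence along which
they hold almost surely, and the proof above applies along it. Hence
\eqref{eq:main} holds in probability. \qed

\begin{thebibliography}{99}

\bibitem{BHX} Z.~Bao, Q.~Han and X.~Xu, \emph{A leave-one-out approach to
approximate message passing}, arXiv:2312.05911.

\bibitem{BLM} M.~Bayati, M.~Lelarge and A.~Montanari, \emph{Universality in
polytope phase transitions and message passing algorithms}, Ann. Appl. Probab.
\textbf{25} (2015).

\bibitem{BM} M.~Bayati and A.~Montanari, \emph{The dynamics of message passing on
dense graphs, with applications to compressed sensing}, IEEE Trans. Inform. Theory
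\textbf{57} (2011).

\bibitem{BZ} P.~C.~Bellec and C.-H.~Zhang, \emph{De-biasing convex regularized
estimators and interval estimation in linear models}, arXiv:1912.11943.

\bibitem{BMN} R.~Berthier, A.~Montanari and P.-M.~Nguyen, \emph{State evolution for
approximate message passing with non-separable functions}, Inf. Inference
\textbf{9} (2020).

\bibitem{Bolt} E.~Bolthausen, \emph{An iterative construction of solutions of the
TAP equations for the Sherrington--Kirkpatrick model}, Comm. Math. Phys.
\textbf{325} (2014).

\bibitem{BLMbook} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration
Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press,
2013.

\bibitem{Chat} S.~Chatterjee, \emph{Spin glasses and Stein's method}, Probab.
Theory Related Fields \textbf{148} (2010).

\bibitem{CT} W.-K.~Chen and S.~Tang, \emph{On convergence of the cavity and
Bolthausen's TAP iterations to the local magnetization}, arXiv:2011.00495.

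\bibitem{DGPZ} Y.~Dandi, D.~Gamarnik, F.~Pernice and L.~Zdeborov\'a, \emph{Rigorous
asymptotics for first-order algorithms through the dynamical cavity method},
arXiv:2603.14573.

\bibitem{DAM} Y.~Deshpande, E.~Abbe and A.~Montanari, \emph{Asymptotic mutual
information for the balanced binary stochastic block model}, Inf. Inference
\textbf{6} (2017).

\bibitem{FVRS} O.~Y.~Feng, R.~Venkataramanan, C.~Rush and R.~J.~Samworth, \emph{A
unifying tutorial on approximate message passing}, arXiv:2105.02180.

\bibitem{GSS} S.~Gufler, A.~Schertzer and M.~A.~Schmidt, \emph{AMP algorithms and
Stein's method: Understanding TAP equations with a new method}, arXiv:2311.11924.

\bibitem{Hachem} W.~Hachem, \emph{Approximate message passing for sparse matrices
with application to the equilibria of large ecological Lotka--Volterra systems},
Stochastic Process. Appl. \textbf{170} (2024).

\bibitem{JM} A.~Javanmard and A.~Montanari, \emph{State evolution for general
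approximate message passing algorithms, with applications to spatial coupling},
Inf. Inference \textbf{2} (2013).

\bibitem{PKK} A.~Pak, J.~Ko and F.~Krzakala, \emph{Optimal algorithms for the
inhomogeneous spiked Wigner model}, arXiv:2302.06665.

\bibitem{Reeves} G.~Reeves, \emph{Dimension-free bounds for generalized first-order
methods via Gaussian coupling}, arXiv:2508.10782.

\bibitem{Stein} C.~M.~Stein, \emph{Estimation of the mean of a multivariate normal
distribution}, Ann. Statist. \textbf{9} (1981).

\end{thebibliography}
\end{document}
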